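# Accelerated Hard-Thresholding: Optimal Rates at Optimal Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard-thresholding methods minimize a function over sparse vectors under restricted strong convexity and smoothness. With restricted condition number $\kappa$, their best known guarantees use $O(\kappa\log\frac1\varepsilon)$ gradients, whereas Nesterov's method solves convex problems with $O(\sqrt\kappa\log\frac1\varepsilon)$. We close this gap. Our accelerated hard-thresholding algorithm (AHT) comes within $\varepsilon$ of the best $k^*$-sparse value using $O(\sqrt\kappa\log\frac1\varepsilon)$ gradients, all taken at $O(\kappa k^*)$-sparse points. It assumes nothing about the function at dense points, and it also works for low-rank matrices. The same analysis gives the optimal finite-sum rate, a stochastic rate with no system error, and a zeroth-order query complexity of $\tilde O(\kappa k^*+\sqrt\kappa\,d/s_2)$ with $s_2$-sparse directions in dimension $d$. We prove that both terms of this last bound are necessary.

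## 1 Introduction

Many learning tasks ask for a model with few nonzero parameters:
$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad\|x\|_0\le k^*.\tag{1}$$
This problem is NP-hard. The usual goal is therefore a $k$-sparse point, with $k$ somewhat larger than $k^*$, whose value is at most the optimum of (1) plus $\varepsilon$. The usual hypothesis is that $f$ is strongly convex and smooth on sparse vectors, with condition number $\kappa$.

An algorithm has two costs: the sparsity $k$ and the number of oracle calls. The first is well understood. Iterative hard-thresholding (IHT) needs $k=O(\kappa^2k^*)$ [2]. Other thresholding rules [3] and adaptive regularization [4] reach $k=O(\kappa k^*)$. Under a small-set expansion hypothesis, no polynomial-time algorithm can lower this exponent of $\kappa$ [5].

The second cost has remained of order $\kappa\log\frac1\varepsilon$ in all these guarantees. Momentum variants of IHT have been analyzed [6], but to our knowledge without reaching $\sqrt\kappa$. The gap is wider when only function values are available. The zeroth-order (ZO) method SZOHT of de Vazelhes, Zhang, Wu, Yuan and Gu [1] keeps order $\kappa^4k^*$ coordinates and uses order $\kappa^6k^*$ queries. Its authors ask whether regularization, acceleration or variance reduction can do better, and whether low-rank structure can be handled. Later ZO work studies variance reduction [7] and functions with nearly sparse gradients [8].

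**Table 1.** Orders of magnitude, with $\Lambda\approx\log\frac1\varepsilon$ and $\ell\approx\log\frac d{k^*}$.

| Oracle | Method | Sparsity | Oracle calls |
|---|---|---|---|
| Gradient | IHT [2] | $\kappa^2k^*$ | $\kappa\Lambda$ |
| Gradient | [3, 4] | $\kappa k^*$ | $\kappa\Lambda$ |
| Gradient | **AHT** | $\kappa k^*$ | $\sqrt\kappa\,\Lambda$ |
| Sum of $n$ terms | SVRG-HT [9] | $\kappa^2k^*$ | $(n+\kappa)\Lambda$ |
| Sum of $n$ terms | **AHT** | $\kappa k^*$ | $(n+\sqrt{n\kappa})\Lambda$ |
| Noisy gradient | **AHT** | $\kappa k^*$ | $\sqrt\kappa\,\Lambda+\sigma^2k^*\ell/(\nu\varepsilon)$ |
| ZO | SZOHT [1] | $\kappa^4k^*$ | $(\kappa^6k^*+\kappa^2d/s_2)\Lambda$ |
| ZO, stochastic | **AHT** | $\kappa k^*$ | $\kappa k^*\ell\,\Lambda$ |
| ZO, exact values | **AHT** | $\kappa k^*$ | $(\kappa k^*\ell+\sqrt\kappa\,d/s_2)\Lambda\log d$ |

The ZO rows hold up to an error floor, and ours require Assumption 2. The SZOHT row is as stated in [1]. Its proof applies a bound for a fixed support to a support that depends on the sampled directions, and we do not rely on it.

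Acceleration is known in neighboring settings. Lin and Xiao [10] obtain it for the Lasso objective. Restarted mirror descent and its accelerated versions [11, 12] treat convex functions with a sparse unconstrained minimizer. Neither setting covers (1) under restricted assumptions. There $f$ need not be convex, its gradient need not vanish at the solution, and nothing is known about $f$ at dense points.

**Contributions.**

1. We give what is, to our knowledge, the first accelerated method for (1) under restricted assumptions alone. It is deterministic, keeps $O(\kappa k^*)$ coordinates, and extends to rank constraints (Corollary 1).
2. We prove a single inequality (Theorem 1) from which every AHT row of Table 1 follows.
3. We determine the effect of acceleration on ZO queries. It reduces the coefficient of $d/s_2$ to $\sqrt\kappa$, which is optimal, while the coefficient of $k^*$ must stay linear in $\kappa$ (Corollary 4 and Theorem 2).

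## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $|x|_1\ge|x|_2\ge\dots$ for the sorted magnitudes of the entries of $x$. The operator $H_j$ keeps the $j$ largest entries. Put
$$\|x\|_{[j]}=\|H_jx\|,\qquad \operatorname{tail}_j(x)=\sum_{i>j}|x|_i,\qquad r=4k^*,\qquad \tau(x)=\frac{\operatorname{tail}_r(x)}{\sqrt r}.$$
Thus $\|\cdot\|_{[j]}$ is a norm, and $\operatorname{tail}_j(x)$ is the $\ell_1$ distance from $x$ to the $j$-sparse vectors. Let
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

**Assumption 1 (RSC and RSS).** For all $s$-sparse $x$ and $y$,
$$\tfrac\nu2\|y-x\|^2\le D_f(y,x)\le\tfrac L2\|y-x\|^2 .$$
Here $\kappa=L/\nu$, $k=\lceil168\kappa k^*\rceil$ and $s\ge2k$.

This follows from the RSC and RSS conditions of [1] at level $2s$. Only the ZO results need the next assumption. It holds, for example, for smooth nonnegative losses.

**Assumption 2 (Smooth losses).** We have $f=\mathbb E f_\xi$, each $f_\xi$ has an $L$-Lipschitz gradient on $\mathbb R^d$, and $f_{\rm low}:=\mathbb E\inf f_\xi$ is finite.

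Throughout, $x^*$ is any $k^*$-sparse vector, such as a solution of (1). We let $\Delta_0>0$ be an upper bound on $f(0)-f(x^*)+\frac\nu2\|x^*\|^2$, and put $\Lambda=\log(2+\Delta_0/\varepsilon)$.

**Remark 1 (Matrices).** For matrices, read singular values for magnitudes, rank for sparsity, and the Frobenius and nuclear norms for $\|\cdot\|$ and $\|\cdot\|_1$. The operators below then act on singular values. With the choice $\alpha=1$ of Section 3.1, Propositions 1 and 2 and Theorem 1 hold as written. The proofs indicate where a matrix fact is needed.

## 3 Algorithm

### 3.1 Two thresholding operators

**Shrinking the momentum.** Let $\ell=\max\{2,\ln(d/k^*)\}$. We use one of two settings:
$$(\alpha,m)=(1,\infty)\qquad\text{or}\qquad(\alpha,m)=\big(1-1/\ell,\ \lceil6k^*\ell\rceil\big).$$
The first suffices for exact gradients, and the second is used with noise. Define
$$\Omega(z)=\inf\Big\{\sum_i z_i^2\pi_i^{-\alpha}:\ \pi\in(0,1]^d,\ \sum_i\pi_i\le k^*\Big\},$$
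$$\psi(z)=\tfrac14\big(\Omega(z)-\|z\|^2\big),\qquad \Psi(z)=\tfrac12\|z\|^2+\psi(z),\qquad \mathcal T(v)=\arg\min_z\{\Psi(z)-\langle v,z\rangle\}.$$
For $\alpha=1$, $\Omega$ is the squared $k^*$-support norm of Argyriou, Foygel and Srebro [13]. Taking $\alpha<1$ adapts the classical replacement of $\ell_1$ by a nearby $\ell_p$ norm [14].

Minimizing over $z$ first gives $\mathcal T(v)_i=2v_i\pi_i^\alpha/(1+\pi_i^\alpha)$, where $\pi$ maximizes $\sum_iv_i^2\pi_i^\alpha/(1+\pi_i^\alpha)$ over the closure of the set above. This is a separable concave problem with one budget constraint. For $\alpha=1$ it is solved by sorting, and $|\mathcal T(v)_i|=\min\{|v_i|,2(|v_i|-\lambda)_+\}$ for some $\lambda\ge0$.

Write $\|a\|_\#^2=\|a\|^2+\|a\|_1^2/m$.

**Proposition 1** (Proof in Appendix B.1).

(a) $\psi$ vanishes on $k^*$-sparse vectors.

(b) $\psi(z)\ge\tau(z)^2/6$ for every $z$.

(c) If $z=\mathcal T(v)$, then for every $z'$,
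$$R_v(z'):=\Psi(z')-\Psi(z)-\langle v,z'-z\rangle\ \ge\ \tfrac14\|z'-z\|_\#^2 .$$

**Unbiased hard-thresholding.** If $y$ is $k$-sparse, let $\mathcal R_k(y)=y$. Otherwise choose $\lambda>0$ so that the numbers $q_i=\min\{1,|y_i|/\lambda\}$ sum to $k$. Lay half-open intervals of lengths $q_i$ end to end on $[0,k)$, and draw $U$ uniformly from $[0,1)$. Keep the indices whose intervals meet $U+\mathbb Z$. Exactly $k$ indices are kept, index $i$ with probability $q_i$. The vector $\mathcal R_k(y)$ equals $y_i/q_i$ on these indices and $0$ elsewhere. This is the unbiased sparsifier of [15], with systematic sampling [16].

**Proposition 2** (Proof in Appendix B.2). The vector $u=\mathcal R_k(y)$ is $k$-sparse, and its sorted magnitudes do not depend on $U$. Moreover,
$$\mathbb Eu=y,\qquad \tau(u)\le\tau(y),\qquad \mathbb E\|u-y\|^2\le\frac{2\operatorname{tail}_r(y)\operatorname{tail}_k(y)}{k-r}.$$

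### 3.2 Zeroth-order estimates

Fix a radius $\mu>0$. We use two estimators, each with a parameter $B$.

- **Two-point estimator.** Draw $\xi$ and a uniform $u\in\{\pm1\}^d$, and set $\hat g=\mu^{-1}(f_\xi(x+\mu u)-f_\xi(x))\,u$. Here $B=1$.
- **Sparse-direction estimator**, for exact values ($f_\xi=f$). Let $B=\lceil d/s_2\rceil$. Split the coordinates at random into $B$ blocks of nearly equal size, and draw signs $u$. For $i$ in block $S$, estimate $\nabla_if(x)$ by $\mu^{-1}(f(x+\mu u_S)-f(x))\,u_i$, where $u_S$ is $u$ restricted to $S$. Let $\hat g$ be the coordinatewise median of $N$ independent repetitions, where $N$ is the least odd integer with $N\ge\max\{3,\log_2d\}$.

The second estimator is CountSketch [17]. It uses $NB+1$ queries, along $s_2$-sparse directions.

**Proposition 3** (Proof in Appendix B.3). Under Assumption 2, both estimators have the form $\hat g=\nabla f(x)+\zeta^0+b$, where
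$$\mathbb E\zeta^0=0,\qquad \mathbb E\|\zeta^0\|_\infty^2\le\frac{96L}{B}\big(f(x)-f_{\rm low}\big),\qquad \|b\|\le\bar b:=\tfrac12L\mu d^{3/2}.$$

### 3.3 AHT algorithm

> **Algorithm 1: Accelerated Hard-Thresholding (AHT)**
>
> Choose $p\in(0,1]$ and steps $0<\theta_t\le\bar\theta:=\min\{\frac14,\frac1{8\sqrt{p\kappa}}\}$. Set $w_0=v_0=z_0=0$.
>
> For $t=0,\dots,T-1$:
> 1. Set $x_t=(1-\theta_t)w_t+\theta_tH_k(z_t)$, and obtain an estimate $\hat g_t$ of $\nabla f(x_t)$.
> 2. Set $v_{t+1}=(1-p\theta_t)v_t+p\theta_t(x_t-\hat g_t/\nu)$ and $z_{t+1}=\mathcal T(v_{t+1})$.
> 3. Set $y_t=(1-\theta_t)w_t+\theta_tz_{t+1}$ and $u_t=\mathcal R_k(y_t)$.
> 4. With probability $p$ set $w_{t+1}=u_t$. Otherwise set $w_{t+1}=w_t$.
>
> Output $w_T$.

Every $w_t$ is $k$-sparse and every $x_t$ is $2k$-sparse. The vectors $v_t,z_t,y_t$ may be dense, but $f$ is never evaluated there.

The skeleton is Nesterov's method in dual-averaging form [18, 19]. Step 4 is needed only for finite sums, and follows the accelerated variance-reduced methods of [20, 21]. The idea of regularizing to gain sparsity appears in [4].

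**Deterministic version.** Suppose $p=1$ and $\hat g_t=\nabla f(x_t)$. Among all vectors with the same sorted magnitudes as $\mathcal R_k(y_t)$, let $u_t$ be one closest to $x_t-\nabla f(x_t)/L$. To compute it, take an ordinary IHT step and replace its $k$ magnitudes, in order, by the prescribed ones.

## 4 Convergence analysis

Define the potential
$$\Phi_t=f(w_t)-f(x^*)+\frac\nu{41}\tau(w_t)^2+\nu R_{v_t}(x^*).$$
By Proposition 1, $f(w_t)-f(x^*)\le\Phi_t$ and $\Phi_0\le\Delta_0$. The potential can be negative, since $w_t$ has more nonzero entries than $x^*$.

**Theorem 1** (Proof in Appendix C.1). Under Assumption 1, let $\hat g_t=\nabla f(x_t)+\zeta_t$ with an arbitrary error $\zeta_t$. Then, in expectation over steps 3 and 4 of iteration $t$,
$$\mathbb E\Phi_{t+1}\le(1-p\theta_t)\Phi_t+p\theta_t\langle\zeta_t,x^*-z_t\rangle+\frac{5(p\theta_t)^2}\nu\|\zeta_t\|_{[m]}^2-\frac{3p}4D_f(w_t,x_t).\tag{2}$$
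For the deterministic version, (2) holds without the expectation.

**Interplay between momentum and hard-thresholding.** An accelerated step makes progress proportional to $\theta_t\approx\kappa^{-1/2}$, so a fixed thresholding loss per step would accumulate. In AHT, $w_t$ is already $k$-sparse, and only the new mass $\theta_tz_{t+1}$ forces any rounding. The loss is therefore of order $\theta_tL\operatorname{tail}^2/k$. In the same step the penalty $\psi$, which costs nothing at $x^*$, earns order $\theta_t\nu\operatorname{tail}^2/k^*$. Both are linear in $\theta_t$, so $k\gtrsim\kappa k^*$ suffices at every admissible step size.

**Remark 2 (Estimation error; proof in Appendix C.2).** At every iteration,
$$\|w_t-x^*\|^2\le\frac{4\Phi_t}\nu+\frac{225\,k^*\|\nabla f(x^*)\|_\infty^2}{\nu^2}.$$
The last term involves the target sparsity $k^*$, and neither $k$ nor $d$.

### 4.1 Accelerated first-order complexity

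The corollaries below use Assumption 1 and are proved in Appendix C.2. Corollaries 2 to 4 use $\alpha=1-1/\ell$.

**Corollary 1 (Exact gradients).** For vectors or matrices, deterministic AHT with $\alpha=1$ and $\theta_t=\bar\theta$ satisfies
$$f(w_T)\le f(x^*)+\Big(1-\frac1{8\sqrt\kappa}\Big)^T\Delta_0,\qquad\|w_T\|_0\le\lceil168\kappa k^*\rceil .$$

**Corollary 2 (Finite sums).** Let $f=\frac1n\sum_if_i$ and $s\ge k+m$. Suppose $0\le D_{f_i}(y,x)\le\frac L2\|y-x\|^2$ for all $s$-sparse $x,y$. Take $p=1/n$, $\theta_t=\bar\theta$ and
$$\hat g_t=\nabla f_i(x_t)-\nabla f_i(w_t)+\nabla f(w_t),$$
with $i$ uniform. Then $\mathbb Ef(w_T)\le f(x^*)+\varepsilon$ after $O((n+\sqrt{n\kappa})\Lambda)$ component gradients in expectation.

**Corollary 3 (Noisy gradients).** Suppose that, given the past, $\mathbb E\zeta_t=0$ and $\mathbb E\|\zeta_t\|_\infty^2\le\sigma^2$. With $p=1$ and suitable steps, $\mathbb Ef(w_T)\le f(x^*)+\varepsilon$ for
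$$T=O\Big(\sqrt\kappa\,\Lambda+\frac{\sigma^2k^*\ell}{\nu\varepsilon}\Big).$$

**Remark 3 (Optimality).** Problem (1) contains unconstrained strongly convex minimization in dimension $k^*$. The classical lower bounds [14, 22] therefore show that the oracle counts of Corollaries 1 and 2 are optimal once $k^*$ is large enough. The one exception is the factor $\Lambda$ on the term $n$. The exponent of $\kappa$ in the sparsity is conditionally optimal by [5].

### 4.2 Zeroth-order query complexity

**Corollary 4** (Proof in Appendix C.3). Suppose also that Assumption 2 holds, and let $0<\omega\le1$. With $p=1$ and suitable $\theta_t$ and $\mu$, AHT achieves
$$\mathbb Ef(w_T)\le f(x^*)+\omega\big(f(x^*)-f_{\rm low}\big)+\varepsilon .\tag{3}$$
The two-point estimator needs $O(\kappa k^*\ell\Lambda/\omega)$ queries. The sparse-direction estimator needs
$$O\Big(\Big(\frac{\kappa k^*\ell}\omega+\sqrt\kappa\,\frac d{s_2}\Big)\Lambda\log d\Big)$$
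queries, all at $(2k+s_2)$-sparse points.

The floor in (3) is a relative error that the user chooses. It vanishes when $x^*$ minimizes every $f_\xi$. Neither term of the last query bound can be improved by more than logarithmic factors.

**Theorem 2** (Proof in Appendix C.4). Fix $\kappa\ge3$ and $s\ge k^*$, and let $d$ be large enough in terms of the other parameters. Consider randomized algorithms that query exact values of a quadratic with $I\preceq\nabla^2f\preceq\kappa I$ and return an $s$-sparse $\hat x$. Let $x^*$ solve (1).

(a) Let $\omega\le1/8$. Guaranteeing (3) with $\varepsilon=\omega/2$, for all such $f\ge0$ with $f(0)=\frac12$, requires more than $(\kappa-1)k^*/(128\omega)$ queries.

(b) Let $1\le h\le k^*/2$ be an integer. Suppose the algorithm makes at most $hd/(4s)-1$ queries, all $s$-sparse. Then for some $f$ whose global minimizer is $x^*$,
$$\mathbb Ef(\hat x)-f(x^*)\ge\frac1{3\kappa}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2h}\big(f(0)-f(x^*)\big).$$

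By (b), relative accuracy $\varepsilon\ll\kappa^{-2}$ costs $\Omega(\sqrt\kappa\,\frac ds\log\frac1\varepsilon)$ sparse queries whenever $k^*\gtrsim\sqrt\kappa\log\frac1\varepsilon$.

## 5 Conclusion

Under restricted strong convexity and smoothness, sparse optimization admits the accelerated rates of convex optimization with only $O(\kappa k^*)$ nonzero entries. With function values, acceleration lowers the cost of scanning the coordinates, while a cost of $\kappa k^*$ remains unavoidable.

AHT needs bounds on $L$, $\nu$ and $k^*$, and its randomized guarantees hold in expectation. We have not optimized its constants or tested it numerically. We leave open the logarithms in Corollary 4 and the exact gradient complexity when $k^*\ll\sqrt\kappa$.

# Supplementary material

## A Auxiliary lemmas

**Lemma A.1.** For all $g$, $a$ and $j\ge1$,
$$|\langle g,a\rangle|\le\|g\|_{[j]}\Big(\|a\|+\frac{\operatorname{tail}_j(a)}{\sqrt j}\Big),\qquad \|a-H_ka\|^2\le\frac{\tau(a)^2}{41\kappa}.$$
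In particular, $|\langle g,a\rangle|\le\sqrt2\,\|g\|_{[m]}\|a\|_\#$.

*Proof.* We have $|\langle g,a\rangle|\le\sum_i|g|_i|a|_i$ (for matrices, this is von Neumann's trace inequality). Apply Cauchy–Schwarz to the terms $i\le j$, and use $|g|_i\le\|g\|_{[j]}/\sqrt j$ for the rest.

For the second bound,
$$\|a-H_ka\|^2\le|a|_{k+1}\operatorname{tail}_k(a)\le\frac{\operatorname{tail}_r(a)^2}{k-r},$$
and the choice of $k$ gives
$$k-r\ge41\kappa r.\tag{4}$$
∎

**Lemma A.2.** Let $w$ be $k$-sparse, $0<\theta\le\frac12$, $y=(1-\theta)w+\theta z$ and $J=\tau(z)+2\|z-y\|$. Then
$$\tau(y)\le(1-\theta)\tau(w)+\theta J,\qquad\operatorname{tail}_k(y)\le\theta\sqrt r\,J .$$

*Proof.* Write $\operatorname{tail}_r=\|\cdot\|_1-K$, where $K(x)=\|H_rx\|_1$. The function $K$ is a norm with $K\le\sqrt r\|\cdot\|$. Since $(1-\theta)\|w-y\|=\theta\|z-y\|$,
$$(1-\theta)K(w)+\theta K(z)-K(y)\le2\theta\sqrt r\,\|z-y\|.$$
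Together with convexity of $\|\cdot\|_1$, this gives the first claim.

Let $P$ set the coordinates in the support of $w$ to zero. For matrices, let $P$ project onto the orthogonal complement of the column space of $w$. Then $y-Py$ is $k$-sparse, $Pw=0$, and $P$ increases no sorted magnitude. Hence
$$\operatorname{tail}_k(y)\le\theta\|Pz\|_1\le\theta\big(\operatorname{tail}_r(z)+\sqrt r\,\|Pz\|\big).$$
Finally, $\|Pz\|\le\|z-w\|\le2\|z-y\|$. ∎

## B Proofs of Section 3

### B.1 Proof of Proposition 1

By concavity, every admissible $\pi$ has $\sum_i\pi_i^\alpha\le k^*(d/k^*)^{1-\alpha}\le ek^*$. Cauchy–Schwarz then gives, for every $a$,
$$\sum_ia_i^2\pi_i^{-\alpha}\ge\frac{\|a\|_1^2}{ek^*}.\tag{5}$$

(a) Always $\Omega(z)\ge\|z\|^2$. If $z$ is $k^*$-sparse, let $\pi$ tend to the indicator of its support to get equality.

(b) At most $r$ indices have $\pi_i>\frac14$. On the others, $\alpha\ge\frac12$ gives $\pi_i^{-\alpha}-1\ge\frac12\pi_i^{-\alpha}$. Applying (5) to the restriction of $z$ to these indices gives
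$$\psi(z)\ge\frac{\operatorname{tail}_r(z)^2}{8ek^*}=\frac{\tau(z)^2}{2e}\ge\frac{\tau(z)^2}6 .$$

(c) Move $(z,\pi)$ along an admissible segment with direction $(a,b)$, and put $c_i=z_ib_i/\pi_i$. The second derivative of $z_i^2\pi_i^{-\alpha}$ along the segment is
$$\pi_i^{-\alpha}\big(2a_i^2-4\alpha a_ic_i+\alpha(\alpha+1)c_i^2\big)\ \ge\ \frac{2(1-\alpha)}{1+\alpha}\,a_i^2\pi_i^{-\alpha},$$
where we minimized over $c_i$. By (5), the sum over $i$ is at least $(1-\alpha)\|a\|_1^2/(ek^*)\ge2\|a\|_1^2/m$.

Now choose nearly optimal $\pi$ at both endpoints, and recall that $\Psi=\frac14(\|\cdot\|^2+\Omega)$. We obtain, for $0\le t\le1$,
$$\Psi((1-t)z+tz')\le(1-t)\Psi(z)+t\Psi(z')-\tfrac14t(1-t)\|z'-z\|_\#^2 .$$
If $z$ minimizes $\Psi-\langle v,\cdot\rangle$, dividing by $t$ and letting $t\to0$ gives (c).

For matrices we have $m=\infty$, so only convexity of $\Omega$ is needed. A convex function that is invariant under permutations and sign changes stays convex when composed with the singular value map [23]. ∎

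### B.2 Proof of Proposition 2

Assume $\|y\|_0>k$, and order the entries by magnitude. Unbiasedness is immediate.

All entries with $|y_i|\ge\lambda$ are kept unchanged, and every other kept entry has magnitude $\lambda$. Thus $|u|_i=\max\{|y|_i,\lambda\}$ for $i\le k$, whatever $U$ is. In particular $\|u\|_1=\mathbb E\|u\|_1=\|y\|_1$. The $r$ largest magnitudes do not decrease, so
$$(k-r)\lambda\le\operatorname{tail}_r(u)\le\operatorname{tail}_r(y).$$
Since $\sum_{i\le k}(1-q_i)=\sum_{i>k}q_i$,
$$\mathbb E\|u-y\|^2=\lambda^2\sum_iq_i(1-q_i)\le2\lambda^2\sum_{i>k}q_i\le2\lambda\operatorname{tail}_k(y).$$
Combining the two displays finishes the proof. ∎

### B.3 Proof of Proposition 3

Replace each finite difference by the exact directional derivative, and let $\zeta^0$ be the resulting error. This changes each coordinate estimate, and hence each median, by at most $L\mu d/2$. So $\|b\|\le\bar b$.

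Write $g=\nabla f(x)$. A gradient step on each $f_\xi$ shows that
$$\|g\|^2\le\mathbb E\|\nabla f_\xi(x)\|^2\le2L\big(f(x)-f_{\rm low}\big).\tag{6}$$

For the two-point estimator, $X=\langle\nabla f_\xi(x),u\rangle u$ has mean $g$, and $\mathbb E\|X\|_\infty^2=\mathbb E\|\nabla f_\xi(x)\|^2$. Hence $\mathbb E\|X-g\|_\infty^2\le8L(f(x)-f_{\rm low})$.

For the sparse-direction estimator, two given coordinates share a block with probability at most $1/B$. The error of one repetition in one coordinate is therefore symmetric, with variance at most $\|g\|^2/B$. The median of $N$ independent symmetric errors is symmetric, so $\mathbb E\zeta^0=0$.

A median can be large only if at least half of the errors are. By Chebyshev's inequality and a union bound, for $t\ge4$,
$$\Pr\big(\|\zeta^0\|_\infty>t\|g\|/\sqrt B\big)\le d\,2^Nt^{-N}\le(4/t)^N .$$
Integrating, with $N\ge3$, gives $\mathbb E\|\zeta^0\|_\infty^2\le48\|g\|^2/B$. Now apply (6). ∎

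## C Proofs of Section 4

### C.1 Proof of Theorem 1

Drop the index $t$, and mark index $t+1$ by a superscript $+$. Put $g=\nabla f(x)$, $a=z^+-z$, $\beta=\nu/41$, $\gamma=p\theta$ and $V=\mathbb E\|\mathcal R_k(y)-y\|^2$. Define
$$F(w)=f(w)-f(x^*)+\beta\tau(w)^2,$$
$$E=\langle g,z^+-x^*\rangle-\tfrac\nu2\|x^*-x\|^2+\tfrac\nu2\|z^+-x\|^2+\nu\psi(z^+).$$
The quantity $E$ will appear with opposite signs in the two parts of the potential.

**Step 1: the function value.** The points $u,x,w,x^*$ are all $s$-sparse. Restricted smoothness and unbiasedness give
$$\mathbb Ef(u)\le f(x)+\langle g,y-x\rangle+\tfrac L2\|y-x\|^2+\tfrac L2V .$$
The deterministic version satisfies the same bound. Indeed, its $u$ minimizes $\langle g,u-x\rangle+\frac L2\|u-x\|^2$ over a set containing every outcome of $\mathcal R_k(y)$. It also has the same value of $\tau(u)$.

Substitute $y=(1-\theta)w+\theta z^+$ in the linear term, and use $D_f(x^*,x)\ge\frac\nu2\|x^*-x\|^2$:
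$$\begin{aligned}\mathbb Ef(u)-f(x^*)\le{}&(1-\theta)\big(f(w)-f(x^*)-D_f(w,x)\big)\\&+\theta\big(\langle g,z^+-x^*\rangle-\tfrac\nu2\|x^*-x\|^2\big)+\tfrac L2\|y-x\|^2+\tfrac L2V.\end{aligned}\tag{7}$$

**Step 2: the rounding loss.** Let $J=\tau(z^+)+2\|z^+-y\|$ and $M=(1-\theta)\tau(w)+\theta J$. Proposition 2, Lemma A.2 and (4) give
$$\tau(u)\le M,\qquad \tfrac L2V\le\beta\theta JM .$$
With $\delta=\tau(w)-J$, direct expansion shows
$$M^2+\theta JM=(1-\theta)\tau(w)^2+2\theta J^2+\theta(1-\theta)(J\delta-\delta^2)\le(1-\theta)\tau(w)^2+\tfrac94\theta J^2 .$$
Next, $J\le\tau(z^+)+2\|z^+-x\|+2\|y-x\|$. By Cauchy–Schwarz,
$$J^2\le18\Big(\tfrac18\tau(z^+)^2+\tfrac12\|z^+-x\|^2+2\|y-x\|^2\Big).$$
Since $\frac94\cdot18<41$ and $2\theta\nu\le L/2$, we conclude that
$$\beta\tau(u)^2+\tfrac L2V\le(1-\theta)\beta\tau(w)^2+\theta\nu\Big(\tfrac18\tau(z^+)^2+\tfrac12\|z^+-x\|^2\Big)+\tfrac L2\|y-x\|^2 .\tag{8}$$

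**Step 3: the query point.** We have $y-x=\theta(z^+-H_kz)$. The distance to the set of $k$-sparse vectors is 1-Lipschitz, so
$$\|z^+-H_kz\|\le2\|a\|+\|z^+-H_kz^+\|.$$
Lemma A.1 and $\theta\le\frac14$ then give
$$L\|y-x\|^2\le5L\theta^2\|a\|^2+\tfrac5{41}\theta^2\nu\,\tau(z^+)^2\le5L\theta^2\|a\|^2+\tfrac1{24}\theta\nu\,\tau(z^+)^2 .\tag{9}$$
Combine (7), (8) and (9). Using $\frac18+\frac1{24}=\frac16$, Proposition 1(b) and $D_f(w,x)\ge0$, we get
$$\mathbb EF(u)\le(1-\theta)F(w)-\tfrac34D_f(w,x)+\theta E+5L\theta^2\|a\|^2 .\tag{10}$$

**Step 4: the momentum.** Substituting $v^+=(1-\gamma)v+\gamma(x-\hat g/\nu)$ in the definition of $R_{v^+}$ gives
$$R_{v^+}(x^*)=(1-\gamma)\big(R_v(x^*)-R_v(z^+)\big)+\gamma\big(\Psi(x^*)-\Psi(z^+)-\langle x-\hat g/\nu,\ x^*-z^+\rangle\big).$$
Since $\psi(x^*)=0$, the last bracket multiplied by $\nu$ equals $-E+\langle\zeta,x^*-z^+\rangle$. Proposition 1(c) and $\gamma\le\frac14$ yield
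$$\nu R_{v^+}(x^*)\le(1-\gamma)\nu R_v(x^*)-\tfrac3{16}\nu\|a\|_\#^2-\gamma E+\gamma\langle\zeta,x^*-z^+\rangle.\tag{11}$$

**Step 5: summing.** We have $\mathbb EF(w^+)=p\,\mathbb EF(u)+(1-p)F(w)$. Add $p$ times (10) to (11). The terms in $E$ cancel, and $5pL\theta^2\le\frac5{64}\nu$. Therefore
$$\mathbb E\Phi^+\le(1-\gamma)\Phi-\tfrac{3p}4D_f(w,x)+\gamma\langle\zeta,x^*-z\rangle-\gamma\langle\zeta,a\rangle-\tfrac7{64}\nu\|a\|_\#^2 .$$
By Lemma A.1, the last two terms sum to at most
$$\sqrt2\,\gamma\|\zeta\|_{[m]}\|a\|_\#-\tfrac7{64}\nu\|a\|_\#^2\le\frac{32\gamma^2}{7\nu}\|\zeta\|_{[m]}^2 .$$
This proves (2). ∎

### C.2 Proofs of Remark 2 and Corollaries 1 to 3

**Remark 2.** Let $G=\|\nabla f(x^*)\|_{[5k^*]}$ and $\rho=\|w_t-x^*\|$. Since $\operatorname{tail}_{5k^*}(w_t-x^*)\le\operatorname{tail}_r(w_t)$, Assumption 1 and Lemma A.1 give
$$\Phi_t\ge\tfrac\nu2\rho^2-G\big(\rho+\tau(w_t)\big)+\tfrac\nu{41}\tau(w_t)^2\ge\tfrac\nu4\rho^2-\frac{45G^2}{4\nu}.$$
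Finally, $G^2\le5k^*\|\nabla f(x^*)\|_\infty^2$. ∎

**Corollary 1.** With $\zeta_t=0$, (2) gives $\Phi_{t+1}\le(1-\bar\theta)\Phi_t$. ∎

**Corollary 2.** Let $e_i=\nabla f_i(w)-\nabla f_i(x)$ and $w'=w-H_m(e_i)/L$. The point $w'$ is $s$-sparse, so
$$0\le D_{f_i}(w',x)=D_{f_i}(w,x)+\langle e_i,w'-w\rangle+D_{f_i}(w',w)\le D_{f_i}(w,x)-\frac{\|e_i\|_{[m]}^2}{2L}.$$
The error $\zeta=\mathbb Ee_i-e_i$ has mean zero, and
$$\mathbb E\|\zeta\|_{[m]}^2\le4\,\mathbb E\|e_i\|_{[m]}^2\le8L\,D_f(w,x).$$
The third term of (2) is thus at most $\frac58pD_f(w,x)$ in expectation, and the fourth term absorbs it. Hence $\mathbb E\Phi_T\le(1-p\bar\theta)^T\Delta_0$, where $1/(p\bar\theta)=\max\{4n,8\sqrt{n\kappa}\}$.

The full gradient is recomputed only when $w$ is updated. After the first $n$ component gradients, each iteration therefore costs at most three in expectation. ∎

**Corollary 3.** Put $c=5m\sigma^2/\nu$ and $a_0=\Delta_0$. Define
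$$\theta_t=\min\{\bar\theta,\ a_t/(2c)\},\qquad a_{t+1}=(1-\theta_t/2)a_t .$$
By (2), $\mathbb E\Phi_{t+1}\le(1-\theta_t)\mathbb E\Phi_t+c\theta_t^2$, so $\mathbb E\Phi_t\le a_t$ by induction. The sequence $a_t$ spends $O(\sqrt\kappa+c/a)$ steps in an interval $(a/2,a]$. Summing over dyadic $a$ between $\varepsilon$ and $\Delta_0$ gives the claim. ∎

### C.3 Proof of Corollary 4

Put $\Gamma=f(x^*)-f_{\rm low}$ and $R=\nu R_v(x^*)$, so that $R\ge\frac\nu4\|z-x^*\|^2$. Take the constant step
$$\theta=\min\Big\{\frac1{8\sqrt\kappa},\ \frac{\omega B}{2^{14}\kappa m}\Big\}.$$

We first bound $f(x)$ by the potential. Smoothness and (6) give
$$f(x)-f_{\rm low}\le2\big(f(w)-f_{\rm low}\big)+L\|x-w\|^2 .$$
Here $x-w=\theta(H_kz-w)$ and $\|H_kz-x^*\|\le2\|z-x^*\|$. Assumption 1 at the midpoint of $w$ and $x^*$ gives $\frac\nu4\|w-x^*\|^2\le f(w)-f_{\rm low}+\Gamma$. So
$$L\|x-w\|^2\le\tfrac\nu{32}\big(4\|z-x^*\|^2+\|w-x^*\|^2\big)\le\tfrac12R+\tfrac18\big(f(w)-f_{\rm low}+\Gamma\big).$$
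Since $\Phi+\Gamma\ge f(w)-f_{\rm low}+R$, it follows that
$$f(x)-f_{\rm low}+R\le3\Phi+4\Gamma.\tag{12}$$

By Proposition 3, the two error terms in (2) satisfy
$$\frac{5\theta^2}\nu\mathbb E\|\zeta\|_{[m]}^2\le\frac{\omega\theta}{16}\big(f(x)-f_{\rm low}\big)+\frac{10\theta^2\bar b^2}\nu,$$
$$\theta\,\mathbb E\langle\zeta,x^*-z\rangle\le2\theta\bar b\sqrt{R/\nu}\le\frac{\omega\theta}{16}R+\frac{16\theta\bar b^2}{\omega\nu}.$$
Together with (12), these give
$$\mathbb E\Phi^+\le\Big(1-\theta+\frac{3\omega\theta}{16}\Big)\Phi+\frac{\omega\theta}4\Gamma+\frac{18\theta\bar b^2}{\omega\nu}.$$
Unrolling,
$$\mathbb E\Phi_T\le(1-\theta/2)^T\Delta_0+\frac{\omega\Gamma}2+\frac{36\bar b^2}{\omega\nu}.$$
Choose $\mu^2\le\omega\nu\varepsilon/(18L^2d^3)$ and $T=O(\Lambda/\theta)$ to obtain (3). An iteration costs $2$ queries with the first estimator and $O(B\log d)$ with the second. ∎

### C.4 Proof of Theorem 2

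In both parts we draw $f$ at random, and $o(1)$ refers to $d\to\infty$.

**(a)** We use the adaptive sensing argument of [24]. Let $\rho=8\omega$, and draw $i_1,\dots,i_{k^*}$ independently and uniformly from $\{1,\dots,d\}$. With $G$ standard Gaussian, set
$$b=\sqrt{\rho/k^*}\sum_je_{i_j}+\varsigma G,\qquad \varsigma^2=\frac{\kappa-1}{4d},\qquad f(x)=\tfrac12\|x\|^2+\tfrac12(\langle b,x\rangle-1)^2 .$$
With probability $1-o(1)$ the indices are distinct, $\varsigma\|G\|_\infty=o(1)$ and $\|b\|^2\le\kappa-1$. Call this the good event. On it, $f$ belongs to the stated class.

The minimum of $f$ over vectors supported on a set $S$ is $1/(2+2\|b_S\|^2)$. On the good event, the guarantee therefore requires
$$\mathbb Ef(\hat x)\le\frac{1+\omega}{2(1+8\omega)}+\frac\omega2+o(1)\le\frac12-\frac54\omega+o(1).\tag{13}$$

Suppose the algorithm makes $Q\le(\kappa-1)k^*/(128\omega)$ queries. A query at $x$ reveals no more than $\langle b,x\rangle$. So we may assume that it observes $\langle b,a_t\rangle$ for adaptively chosen orthonormal vectors $a_1,\dots,a_Q$.

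Fix $j$, the other indices and the algorithm's randomness. Let $P_i$ be the law of the transcript when $i_j=i$, and $P_0$ its law when the $j$-th summand of $b$ is deleted. The chain rule gives
$$\frac1d\sum_i\mathrm{KL}(P_0\|P_i)=\frac\rho{2k^*\varsigma^2d}\,\mathbb E_0\sum_t\|a_t\|^2=\frac{2\rho Q}{(\kappa-1)k^*}\le\frac18 .$$
By Pinsker's and Jensen's inequalities, the support $S$ of $\hat x$ contains $i_j$ with probability at most $s/d+\frac14$.

Conditioned on the good event, we thus have $\mathbb E\|b_S\|^2\le2\omega+o(1)$. Since $f(\hat x)\ge\frac12(1-\|b_S\|^2)$, this gives $\mathbb Ef(\hat x)\ge\frac12-\omega-o(1)$, contradicting (13).

**(b)** We hide Nesterov's chain quadratic [18] in random coordinates. Draw $i_1,\dots,i_{2h}$ independently and uniformly. They are distinct with probability $1-o(1)$. With the convention $x_{i_0}=1$, let
$$f(x)=\frac{\kappa+1}4\|x\|^2-\frac{\kappa-1}4\sum_{l=1}^{2h}x_{i_{l-1}}x_{i_l}.$$
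For distinct indices, $I\preceq\nabla^2f\preceq\kappa I$ and the minimizer is supported on the chain. With $\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, it is
$$x^*_{i_l}=\varrho^l\,\frac{1-\varrho^{2(2h+1-l)}}{1-\varrho^{2(2h+1)}} .$$
Thus $x^*_{i_l}\ge\varrho^h/2$ for $l\le h$, and $f(0)-f(x^*)\le\kappa/8$. An output that vanishes at one of $i_1,\dots,i_h$ has error at least $\varrho^{2h}/8$. It suffices to show that this happens with probability at least $\frac12-o(1)$.

Count the output as a last query, and consider an idealized oracle with a counter $j$, initially $0$. On a query $x$, it increases $j$ by one if $j<2h$ and $x_{i_{j+1}}\neq0$. It then answers with the sum in $f$ truncated to $l\le j$.

When the counter reaches $j$, the index $i_{j+1}$ is uniform and independent of the past. Later answers do not depend on it until a query contains it. With conditional probability at least $\frac12$, the next increase therefore takes more than $d/(2s)$ queries. By comparison with a binomial variable, with probability at least $\frac12$ this holds for at least $h/2$ of the first $h$ increases. The counter then ends below $h$.

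Call a query a *skip* if its support contains both $i_l$ and $i_{l+1}$ for some $l$ above the counter's value before the query. Indices beyond $i_{j+1}$ are independent of the current query, and there are at most $2h$ increases. So the probability of any skip is at most
$$2h\,\frac sd+\frac{hd}{4s}\cdot2h\Big(\frac sd\Big)^2=o(1).$$
Without skips, the idealized oracle agrees with the true one. If, in addition, the counter ends below $h$, then the output vanishes at one of $i_1,\dots,i_h$. ∎
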